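# Learning the Graph of Generalized Total Variation Minimization from Logarithmically Many Samples per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Total Variation Minimization (GTVMin) personalizes federated models by coupling them along a weighted graph. Its accuracy depends on this graph, which is rarely known. We determine how much data it takes to choose one. For $N$ nodes with arbitrary least-squares training sets and curvature bounded below, we prove that the solutions produced by *all* weighted graphs form a set of Gaussian width $O(N\sqrt{\log N})$, up to an iterated logarithm of a condition number. Hence all $N(N-1)/2$ weights can be tuned on $m$ validation samples per node, with regret $O(\sqrt{\log N/m})$ against the best graph in hindsight. Nothing is assumed about how the nodes are related, the dimension may far exceed the local sample sizes, and the rate is minimax optimal. For Gaussian mixtures, order $\log N$ samples per node is the threshold for matching the best graph. The proof is a chaining argument along spectral sparsifiers whose first-order errors have a prescribed sign.

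## 1 Introduction

A node in a federated learning (FL) network often holds too few samples to train a useful model alone. It gains from nodes with similar tasks and can be harmed by the others. GTVMin (Jung, 2025) encodes these similarities in a weighted graph and penalizes differences between neighboring models.

Schnoor, Tiomoko and Jung (2026) computed the asymptotic test error of least-squares GTVMin on a given graph, for Gaussian mixtures with more samples than features at each node. They use their formula to tune one scalar, the collaboration strength $\alpha$. Their experiments show that the placement of the edges matters as well, and this raises the question of where the graph should come from.

Simple estimates are discouraging. A graph has about $N^2/2$ weights, so counting parameters suggests that each node needs order $N$ samples. Comparing nodes pairwise requires $n\gtrsim\sqrt p$ samples in dimension $p$, because the inner product of two local sample means fluctuates by $\sqrt p/n$. We show that the true requirement is $\log N$ samples per node. This holds without clusters, sparsity or any other model of the heterogeneity. Our results are the following.

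- We bound the complexity of the set of all GTVMin solutions, for every training set (Section 3.1).
- We deduce that validation over all graphs has regret $O(\sqrt{\log N/m})$, and we prove a matching lower bound (Sections 3.2 and 3.3). The benchmark includes every network Lasso and every clustering of the nodes (Section 2.2).
- We extend the $\log N$ threshold to smooth, strongly convex local losses (Section 3.4).
- We give a convex program for well-conditioned nodes, and a reduction from sparse PCA which indicates that efficient methods fail when $n\ll\sqrt p$ (Section 3.5).

**Related work.** Task relations are learned jointly with the models by Zhang and Yeung (2010), Smith et al. (2017) and Zantedeschi et al. (2020); see also Wan and Vlaski (2026). Statistical guarantees exist under cluster assumptions (Ghosh et al., 2020), for restricted families of couplings on a shared design (Solnon et al., 2012), and for graph families with few parameters (Balcan and Sharma, 2021). Blanchard et al. (2024) learn convex combinations for estimating many means, and Fermanian et al. (2026) obtain collaboration weights from kernel mean embeddings.

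The closest statements concern Gaussian graphical models. A precision matrix that is an M-matrix or a Laplacian can be estimated from logarithmically many fully observed samples, without sparsity (Soloff et al., 2020; Ying et al., 2021). In our problem no graphical model is assumed, and no graph signal is observed, since different nodes see different features. We know of no earlier guarantee against all weighted graphs in this setting.

Our main tool is the sparsification theorem of Batson, Spielman and Srivastava (2012). Sparsifiers that also preserve edge costs are due to de Carli Silva et al. (2016), and their description length is studied by Carlson et al. (2019). Sadhanala et al. (2016) and Calandriello et al. (2018) used the stability of Laplacian smoothing under sparsification to save computation. We use it to count solutions, in the spirit of Maurey's empirical method and of compression bounds (Arora et al., 2018).

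## 2 Setup and Assumptions

Section 2.1 recalls GTVMin, Section 2.2 describes the benchmark, and Section 2.3 states the assumptions on the data. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|w\|_H^2=w^\top Hw$. The constants $C,c>0$ are absolute unless stated otherwise.

### 2.1 Generalized Total Variation

There are $N\ge2$ nodes. Node $i$ has features $X^{(i)}\in\mathbb R^{p\times n_i}$, labels $y^{(i)}\in\mathbb R^{n_i}$ and the local loss
$$
F_i(w^{(i)})=\frac1{2n_i}\|X^{(i)\top}w^{(i)}-y^{(i)}\|^2+\frac\lambda2\|w^{(i)}\|^2,\qquad\lambda\ge0 .
$$
A *graph* $A$ assigns a weight $A_e\ge0$ to each pair $e=\{i,j\}$. Its Laplacian is $L_A=\sum_eA_eL_e$, where $L_e=(e_i-e_j)(e_i-e_j)^\top$. We absorb the factor $2\alpha$ into the weights. For $w=\operatorname{stack}\{w^{(i)}\}\in\mathbb R^{Np}$ and $F(w)=\sum_iF_i(w^{(i)})$, GTVMin is
$$
\widehat w(A)=\arg\min_w\;F(w)+\frac12\sum_{\{i,j\}}A_{ij}\|w^{(i)}-w^{(j)}\|^2 .\tag{1}
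$$
Put $B^{(i)}=X^{(i)}X^{(i)\top}/n_i+\lambda I_p$ and $b^{(i)}=X^{(i)}y^{(i)}/n_i$. Let $B=\operatorname{blockdiag}(B^{(i)})$ and $b=\operatorname{stack}\{b^{(i)}\}$. Whenever the Hessian $H(A)$ is invertible,
$$
\widehat w(A)=H(A)^{-1}b,\qquad H(A)=B+L_A\otimes I_p .
$$

### 2.2 The best graph in hindsight

Fix $h>0$. We compete with the class
$$
\mathcal A_h=\{A:\ H(A)\succeq hI\},
$$
assumed nonempty. It contains **every** weighted graph if $B\succeq hI$. This is the case with $h=\lambda$ under a ridge penalty. It is also the case, with high probability, in the unregularized regime $n_i>p$ of Schnoor et al. (2026). If $\lambda=0$ and $n_i<p$, the class consists of the graphs that pool enough data to make (1) well conditioned.

Optimizing over the weights covers many other forms of personalization.

**Proposition 1 (Other penalties).** *Let $F$ be strongly convex. Let $\Psi$ be any coordinatewise nondecreasing function of the pairwise distances, with values in $[0,\infty]$. Every local minimizer of $F(w)+\Psi\big((\|w^{(i)}-w^{(j)}\|)_{i<j}\big)$ with finite value is a limit of solutions $\widehat w(A)$.*

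The benchmark therefore includes the network Lasso (Hallac et al., 2015) on any graph, Huber and concave fusion penalties, and pooling within any partition of the nodes.

### 2.3 Data Model and Assumptions

The training sets are arbitrary and fixed. They enter our bounds only through $h$ and
$$
Y^2=\frac1N\sum_{i=1}^N\frac{\|y^{(i)}\|^2}{n_i},\qquad
\kappa=\frac{\|B\|}h\ge1,\qquad
\Lambda=\log N+\log\log(e\kappa).
$$
For standardized features with $n_i\ll p$, the ratio $\kappa$ is of order $p/n_i$ or more. It is thus essential that $\kappa$ appears only under two logarithms.

Node $i$ has a test distribution $P_i$ and $m$ validation samples from it. All validation samples are independent. For a test loss $\ell$, define
$$
\mathcal E_i(w^{(i)})=\mathbb E_{P_i}\,\ell(x^\top w^{(i)},y),\qquad
\mathcal E(w)=\frac1N\sum_{i=1}^N\mathcal E_i(w^{(i)}).
$$
The corresponding validation averages are $\widehat{\mathcal E}_i$ and $\widehat{\mathcal E}$.

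**Assumption 1 (Test data).** The loss $\ell\ge0$ is $\rho$-Lipschitz in its first argument, and $\mathbb E_{P_i}\ell(0,y)<\infty$. For all $i$ and $u\in\mathbb R^p$, we have $\mathbb E_{P_i}\cosh(u^\top x)\le\exp(\sigma^2\|u\|^2/2)$.

The Gaussian mixture
$$
x\mid y\sim\mathcal N(y\mu^{(i)},\Sigma^{(i)}),\qquad y\in\{-1,1\},\tag{2}
$$
satisfies this with $\sigma^2=\max_i(\|\mu^{(i)}\|^2+\|\Sigma^{(i)}\|)$. For binary labels, admissible losses include the hinge, logistic and ramp losses. The ramp loss yields margin bounds on the classification error. Our lower bounds use the clipped squared error
$$
\ell(t,y)=(\operatorname{clip}(t)-y)^2,\qquad\operatorname{clip}(t)=\max\{-1,\min\{1,t\}\},\tag{3}
$$
for which $\rho=4$.

## 3 Theoretical Main Results

Section 3.1 contains the central estimate. Sections 3.2 and 3.3 turn it into matching bounds on the test error. Sections 3.4 and 3.5 treat other local losses and computation. Proofs are in the appendices.

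### 3.1 Complexity of the GTVMin Solutions

Call a random vector $\xi$ *$\nu$-subgaussian* if $\mathbb E e^{u^\top\xi}\le e^{\nu^2\|u\|^2/2}$ for all $u$.

**Theorem 2 (Width of the solution set).** *For all training sets and every $\nu$-subgaussian $\xi\in\mathbb R^{Np}$,*
$$
\mathbb E\sup_{A\in\mathcal A_h}\xi^\top\widehat w(A)\;\le\;C\,\nu\,Y\,N\sqrt{\Lambda/h}.\tag{4}
$$

For $Y=h=1$ and $\kappa\le2^N$, this is the order of the width obtained when each node merely picks its model from a list of $N$ orthonormal vectors.

**Proof idea.** Every Laplacian is within a factor $1\pm\varepsilon$ of one with $O(N/\varepsilon^2)$ edges, and this replacement moves the solution by a relative amount $O(\varepsilon)$. The solution set thus has entropy $O(N\Lambda/\varepsilon^2)$ at relative scale $\varepsilon$. The exponent $2$ is critical, so Dudley's bound loses a logarithm.

To avoid this loss, we choose each sparsifier *after* seeing $\xi$, so that the first-order change in $\xi^\top\widehat w$ is favorable. Only a remainder of size $O(\varepsilon^2)$ is left. It belongs to a finite set that does not depend on $\xi$, and the resulting series converges geometrically.

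### 3.2 Test Error: Upper Bounds

**Theorem 3 (Validation over all graphs).** *Under Assumption 1, for either sign,*
$$
\mathbb E\sup_{A\in\mathcal A_h}\pm\big[\mathcal E(\widehat w(A))-\widehat{\mathcal E}(\widehat w(A))\big]\le C\rho\sigma Y\sqrt{\frac\Lambda{hm}}.\tag{5}
$$
*If $\widehat A\in\mathcal A_h$ minimizes $\widehat{\mathcal E}(\widehat w(A))$ to within $\eta$, then*
$$
\mathbb E\,\mathcal E(\widehat w(\widehat A))\le\inf_{A\in\mathcal A_h}\mathcal E(\widehat w(A))+C\rho\sigma Y\sqrt{\frac\Lambda{hm}}+\eta.\tag{6}
$$

We call the difference between the first two terms of (6) the *regret*. The comparison graph may depend on both the training sets and the true distributions. Since (5) is uniform, it also controls the overfitting of any heuristic search, such as gradient descent on the weights.

Validation data need not be supplied separately. Suppose node $i$ has only $n$ independent samples from $P_i$, with $|y|\le1$, independently across nodes. Put $\Lambda_p=\log N+\log\log(ep)$ and $m=\lceil\sqrt{n\Lambda_p}\rceil$, and assume $m<n$. Hold out $m$ samples per node and replace them by zeros in the training set. Let $\mathcal B$ be the event that the resulting matrices $B^{(i)}$ are all at least $hI$. On $\mathcal B$, let $\widetilde w$ be the solution selected as in Theorem 3 with $\eta=1/n$. Otherwise set $\widetilde w=0$.

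**Corollary 4 (No additional data).** *Let Assumption 1 hold with a bounded loss, and let $\widehat w(A)$ be trained on all $n$ samples per node. Then*
$$
\mathbb E\,\mathcal E(\widetilde w)\le\inf_A\mathbb E\,\mathcal E(\widehat w(A))+C'\big[(\Lambda_p/n)^{1/4}+\mathbb P(\mathcal B^c)\big],
$$
*where $C'$ depends only on $\rho,\sigma,h,\lambda$ and $\sup\ell$.*

For $\lambda>0$, take $h=\lambda$, so that $\mathbb P(\mathcal B^c)=0$. The regret then vanishes whenever $n\gg\log N+\log\log p$. For $\lambda=0$, consider (2) with bounded means, covariances bounded above and below, and $p/n$ bounded away from one from below. Theorem 1 of Schnoor et al. (2026) gives $\mathbb P(\mathcal B^c)\to0$ for a constant $h$ when $\log N=o(n)$, and the regret vanishes again.

### 3.3 Test Error: Lower Bounds

A *learner* is any rule that sees the data of all nodes and returns one prediction function per node. It need not use a graph or linear models.

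**Theorem 5 (Optimality).** *Let $\ell$ be the loss (3).*

1. *For all large $N$ and $1\le m\le N$, there are training sets with $Y=h=\kappa=1$ such that the following holds. For every learner, some test distributions with $\sigma=1$ force a regret of at least $c\min\{1,\sqrt{\log N/m}\}$.*
2. *Let $p=\lfloor N^{1/3}\rfloor$ and $\lambda=1$. Draw training and test data from (2), with uniform labels, $\Sigma^{(i)}=I_p$, and means $\mu^{(i)}$ chosen independently and uniformly from $\{e_1,\dots,e_p\}$. Suppose each node has $1\le n\le\frac14\log N$ samples. As $N\to\infty$, every learner has expected loss at least $1-o(1)$ and classification error at least $\frac12-o(1)$. On the same samples, GTVMin with a graph depending on the means has expected loss at most $\frac59+o(1)$ and attains the Bayes error $\Phi(-1)+o(1)$.*

Here $\Phi$ is the standard normal distribution function. Part 1 shows that the dependence of (4)–(6) on $N$ and $m$ is optimal. Its training sets are not drawn from the test distributions. Part 2 shows that the threshold $\log N$ persists when they are. We do not know whether the exponent $1/4$ in Corollary 4 is optimal.

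**Remark 6.** The graph structure is needed. Suppose $L_A$ may be replaced by any $Q\succeq0$, as in task-covariance learning. Take $N=2p$ and $B=I$, with $b^{(i)}=e_i$ for $i\le p$ and $b^{(i)}=0$ otherwise. For each $Z$ with $\|Z\|\le1/4$, some $Q\succeq0$ satisfies
$$
(I+Q)^{-1}=\begin{pmatrix}I/2&Z^\top\\Z&I/2\end{pmatrix}.
$$
The last $p$ fitted models are then the rows of $Z$. The Gaussian width is therefore at least a quarter of the expected nuclear norm of a $p\times p$ Gaussian matrix, which is of order $N^{3/2}$.

### 3.4 General Convex Losses

Now let the $F_i$ in (1) be any nonnegative $C^2$ functions with $hI\preceq\nabla^2F_i\preceq\kappa hI$, and put $Y^2=2F(0)/N$. Ridge-penalized logistic regression is an example.

**Theorem 7 (Convex local losses).** *For each integer $k\ge6$, there is a set of at most $\exp(C4^kN\Lambda)$ graphs whose solutions approximate every $\widehat w(A)$ to within $5\cdot2^{-k}Y\sqrt{N/h}$. The bounds (4)–(6) hold over all graphs with $C$ replaced by $C\log N$.*

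*Suppose moreover that $0\le\ell\le1$, and weaken the condition on the features to $\mathbb E_{P_i}xx^\top\preceq\sigma^2I$. Then validation over this finite set, for a suitable $k$, has regret at most $C(1+\rho\sigma Y/\sqrt h)(\Lambda/m)^{1/4}$.*

### 3.5 Computation

The search in Theorem 3 is not convex. For well-conditioned nodes it has a convex relaxation, with which each node competes against the graph that is best for that node alone.

**Proposition 8 (Well-conditioned nodes).** *Consider least squares under Assumption 1, with $B\succeq hI$ and training labels in $[-1,1]$. For each integer $D\ge1$, the training sets determine an explicit polytope $\mathcal C\subset\mathbb R^p$, a sum of $D$ convex hulls of at most $N^D$ points each, with the following property. For every $i$, a minimizer $v^{(i)}$ of $\widehat{\mathcal E}_i$ over $\mathcal C$ satisfies*
$$
\mathbb E\,\mathcal E_i(v^{(i)})\le\inf_A\mathcal E_i(\widehat w^{(i)}(A))+\frac{\rho\sigma}{\sqrt h}\Big(3\kappa\sqrt{\frac{\log N}m}+\sqrt\kappa\,e^{-D/\kappa}\Big).
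$$

In the regime of Schnoor et al. (2026), $\kappa$ is bounded. For a convex test loss and fixed accuracy, this is then a convex program of polynomial size. When $n\ll p$, both the bound and the size deteriorate, whereas Theorem 3 is essentially unaffected. The next result indicates that the computational difficulty is intrinsic.

Consider (2) with uniform labels, $\Sigma^{(i)}=I_p$, $\lambda=1$, $n$ samples per node and the loss (3). Draw $u_1,\dots,u_J$ independently and uniformly from the unit sphere. Each node independently has mean $0$ with probability $1/2$, and mean $u_j$ with probability $1/(2J)$. The zero predictor has loss $1$.

**Proposition 9 (Reduction from sparse PCA).** *Suppose $N/J\to\infty$, $nN/(Jp)\to\infty$ and $n/\log N\to\infty$. Then the estimator of Corollary 4 has expected loss at most $\frac79+o(1)$.*

*Suppose a polynomial-time learner returns linear models with expected loss at most $1-\eta$, for a fixed $\eta>0$. Then there is a polynomial-time test, of level $o(1)$ and power at least $\eta^2/8-o(1)$, for*
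$$
H_0:\ Z=G\qquad\text{against}\qquad H_1:\ Z=\sqrt{2n}\,u\mathbf 1_S^\top+G.\tag{7}
$$
*Here $G\in\mathbb R^{p\times N}$ is standard Gaussian, $u$ is uniform on the sphere, and $S$ contains each index independently with probability $1/(J+1)$.*

Problem (7) is sparse PCA with $p$ observations, dimension $N$, sparsity $K\approx N/J$ and spike strength $2nK/p$. It is conjectured to be hard when $K\ll\sqrt N$ and the strength is polynomially smaller than $K/\sqrt p$ (Berthet and Rigollet, 2013; Ding et al., 2024). The second condition reads $n\ll\sqrt p$. One admissible choice is $N=p^3$, $J=p^2$ and $n=p^a$ with $0<a<1/2$. Even et al. (2024) give low-degree evidence for related barriers in clustering. Whether an efficient method can match the best graph for all $n\gg\sqrt{p\log N}$ remains open.

## A Sparsification and Spectral Bounds

Dividing the local losses and the weights by $h$ leaves all solutions unchanged. In Appendices A and B we do so, and we write $R=Y\sqrt{N/h}$ with the original values of $Y$ and $h$. The class $\mathcal A_h$ becomes $\{A:H(A)\succeq I\}$.

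For least squares we then have $\|B\|\le\kappa$, and Cauchy–Schwarz gives $|b^\top w|\le R\|w\|_B$ for all $w$. Consequently,
$$
\|\widehat w(A)\|_{H(A)}\le R,\qquad\|b\|\le\sqrt\kappa\,R.\tag{8}
$$

### A.1 Sparsifiers with a prescribed sign

**Lemma 10 (Batson, Spielman and Srivastava, 2012).** *There is an absolute constant $C_0$ with the following property. For finitely many $v_e\in\mathbb R^d$ and $0<\varepsilon<1$, there are $t_e\ge0$, at most $C_0d/\varepsilon^2$ of them nonzero, such that*
$$
\sum_ev_ev_e^\top\preceq\sum_et_ev_ev_e^\top\preceq(1+\varepsilon)\sum_ev_ev_e^\top .
$$

For $k\ge6$, put $\varepsilon_k=2^{-k}$. Let $\Gamma_k$ consist of $0$ and the integer powers of $1+\varepsilon_k$ in $[\varepsilon_k/N,(N\kappa/\varepsilon_k)^4]$. Let $\mathcal S_k$ be the set of graphs with weights in $\Gamma_k$ and at most $3C_0N4^k$ nonzero weights.

We have $|\Gamma_k|\le C2^k\log(2^kN\kappa)$, so $\log(N^2|\Gamma_k|)\le C(\Lambda+k)$. Listing the edges and their weights gives
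$$
\log|\mathcal S_k|\le CN\min\{4^k,N\}(\Lambda+k)\le C4^kN\Lambda.\tag{9}
$$
For the last step, use $k\le\Lambda$ if $4^k\le N$, and $k\le\Lambda+4^k/N$ otherwise.

**Lemma 11 (One-sided sparsifier).** *Let $\varepsilon=\varepsilon_k$, and let $A$ have weights at most $40N^3\kappa^3/\varepsilon^2$. For any real numbers $(c_e)$, there is $A'\in\mathcal S_k$ with*
$$
\pm(L_{A'}-L_A)\preceq3\varepsilon L_A+2\varepsilon I_N\tag{10}
$$
*and $\sum_ec_e(A'_e-A_e)\le0$.*

*Proof.* For $e=\{i,j\}$, set $v_e=\sqrt{A_e}\,(e_i-e_j,\sqrt{|c_e|})\in\mathbb R^{N+1}$. Apply Lemma 10 separately to the edges with $c_e<0$ and to those with $c_e\ge0$. Put $\widetilde A_e=t_eA_e$ in the first group and $\widetilde A_e=t_eA_e/(1+\varepsilon)$ in the second. At most $3C_0N/\varepsilon^2$ of these weights are nonzero.

The upper-left $N\times N$ blocks give $\pm(L_{\widetilde A}-L_A)\preceq\varepsilon L_A$. The last diagonal entries show that the total cost $\sum|c_e|A_e$ does not decrease in the first group and does not increase in the second. Hence $\sum_ec_e(\widetilde A_e-A_e)\le0$.

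Every $\widetilde A_e$ is at most a diagonal entry of $L_{\widetilde A}$, and so at most $41N^4\kappa^3/\varepsilon^2<\max\Gamma_k$. Round it to $\Gamma_k$, upward if $c_e<0$ and downward otherwise, and call the result $A'_e$. Zero weights stay zero, and the cost inequality is preserved.

Finally, $|A'_e-\widetilde A_e|\le\varepsilon\widetilde A_e+2\varepsilon/N$ and $\sum_eL_e\preceq NI_N$. Thus $\pm(L_{A'}-L_{\widetilde A})\preceq\varepsilon L_{\widetilde A}+2\varepsilon I_N$, which gives (10). ∎

### A.2 Large weights

Write $A\wedge T$ for the graph with weights $\min\{A_e,T\}$. Capping is not a spectral approximation, so it needs a separate estimate.

**Lemma 12 (Capping).** *If $(L_A\otimes I)w=f$ and $(L_{A\wedge T}\otimes I)w'=f'$, then*
$$
w'^\top\big((L_A-L_{A\wedge T})\otimes I\big)w\le\frac{N^3}{2T}\|f\|\,\|f'\|.\tag{11}
$$
*For least squares, if $H(A)\succeq I/2$ and $T\ge3N^3\kappa^2$, then*
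$$
\|H(A\wedge T)^{-1}-H(A)^{-1}\|\le9N^3\kappa^2/T.\tag{12}
$$

*Proof.* Fix $i,j$ with $w^{(i)}\ne w^{(j)}$, and let $u$ be the unit vector along $w^{(i)}-w^{(j)}$. Put $t_l=u^\top w^{(l)}$ and $S=\{l:t_l\ge t_i\}$. Then
$$
\sum_{l\in S}u^\top f^{(l)}=\sum_{l\in S,\ l'\notin S}A_{ll'}(t_l-t_{l'})\ge A_{ij}\|w^{(i)}-w^{(j)}\|,
$$
because every term of the middle sum is nonnegative. Hence $A_{ij}\|w^{(i)}-w^{(j)}\|\le\sqrt N\|f\|$. In the same way, $T\|w'^{(i)}-w'^{(j)}\|\le\sqrt N\|f'\|$ on every capped edge. There are at most $N^2/2$ such edges, which proves (11).

The matrix $H(A\wedge T)$ dominates a positive multiple of $H(A)$, so it is invertible. The difference in (12) is positive semidefinite. Let $d$ be its norm. For a unit vector $z$, put $w=H(A)^{-1}z$ and $w'=H(A\wedge T)^{-1}z$. The quadratic form of the difference at $z$ is the left side of (11), with $f=z-Bw$ and $f'=z-Bw'$. Since $\|f\|\le3\kappa$ and $\|f'\|\le\kappa(3+d)$,
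$$
d\le\frac{3N^3\kappa^2}{2T}(3+d).
$$
The prefactor is at most $1/2$, and (12) follows. ∎

## B The Set of GTVMin Solutions

### B.1 Least squares

*Proof of Theorem 2.* Let $T_k$ be the smallest element of $\Gamma_k$ that is at least $9N^3\kappa^3/\varepsilon_k^2$. Then $T_k\le10N^3\kappa^3/\varepsilon_k^2$. Define
$$
\mathcal N_k=\Big\{A\in\mathcal S_k:\ \max_eA_e\le T_k,\ \ H(A)\succeq(1+32\varepsilon_k)^{-1}I\Big\}.
$$

**Step 1: a finite set of remainders.** Fix $k\ge6$ and write $\varepsilon=\varepsilon_k\le1/64$. Take any $A\in\mathcal N_{k+1}$ and any $A'\in\mathcal S_k$ satisfying (10). Put
$$
H=H(A),\qquad E=(L_{A'}-L_A)\otimes I,\qquad A''=A'\wedge T_k .
$$
Since $\|H^{-1}\|\le1+16\varepsilon\le5/4$, inequality (10) gives $\pm E\preceq6\varepsilon H$. Therefore
$$
\|H(A')^{-1}\|\le\frac{1+16\varepsilon}{1-6\varepsilon}\le1+25\varepsilon .
$$
By (12), capping changes this inverse by at most $\varepsilon^2/\kappa$. So $A''\in\mathcal N_k$, and (8) gives $\|\widehat w(A'')-\widehat w(A')\|\le\varepsilon^2R$.

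With $\widetilde E=H^{-1/2}EH^{-1/2}$, the resolvent identity reads
$$
\widehat w(A')=\widehat w(A)-H^{-1}E\,\widehat w(A)+H^{-1/2}(I+\widetilde E)^{-1}\widetilde E^2H^{1/2}\widehat w(A).
$$
By (8), the last term has norm at most $\sqrt{5/4}\cdot36\varepsilon^2R/(1-6\varepsilon)\le45\varepsilon^2R$. We can thus write
$$
\widehat w(A)=\widehat w(A'')+H^{-1}E\,\widehat w(A)+v(A,A'),\qquad\|v(A,A')\|\le46\cdot4^{-k}R.\tag{13}
$$
Let $\mathcal V_k$ consist of $0$ and all these vectors $v(A,A')$. This set does not depend on $\xi$, and (9) gives $\log|\mathcal V_k|\le C4^kN\Lambda$.

**Step 2: removing the linear term.** Fix a realization of $\xi$ and a graph $A\in\mathcal N_{k+1}$. Its weights are at most $T_{k+1}\le40N^3\kappa^3/\varepsilon_k^2$. We may therefore apply Lemma 11 with
$$
c_e=\xi^\top H^{-1}(L_e\otimes I)\widehat w(A).
$$
The resulting $A'$ satisfies $\xi^\top H^{-1}E\,\widehat w(A)=\sum_ec_e(A'_e-A_e)\le0$. By (13), there is $A''\in\mathcal N_k$ with
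$$
\xi^\top\widehat w(A)\le\xi^\top\widehat w(A'')+\max_{v\in\mathcal V_k}\xi^\top v.\tag{14}
$$

**Step 3: summing over scales.** Let $A$ be any graph with $H(A)\succeq I$. For all large $k$, rounding its weights up to $\Gamma_k$ gives a graph in $\mathcal N_k$, and these graphs converge to $A$. Iterate (14) down to level $6$ and pass to the limit. This yields, for every $\xi$,
$$
\sup_{A:\,H(A)\succeq I}\xi^\top\widehat w(A)\le\max_{A\in\mathcal N_6}\xi^\top\widehat w(A)+\sum_{k\ge6}\max_{v\in\mathcal V_k}\xi^\top v .
$$
For a finite set $\mathcal V$, the subgaussian maximal inequality states that $\mathbb E\max_{v\in\mathcal V}\xi^\top v\le\nu\max_{v\in\mathcal V}\|v\|\sqrt{2\log|\mathcal V|}$. On $\mathcal N_6$ we have $\|\widehat w(A)\|\le2R$. The expected supremum is therefore at most
$$
C\nu R\sqrt{N\Lambda}\Big(1+\sum_{k\ge6}4^{-k}2^k\Big)\le C\nu YN\sqrt{\Lambda/h}.\qquad∎
$$

### B.2 Convex losses and other penalties

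*Proof of Theorem 7.* After normalization, $I\preceq\nabla^2F\preceq\kappa I$ and $2F(0)=R^2$. We write $L$ for $L_A\otimes I$ and $w$ for $\widehat w(A)$. Comparing the objective at $0$ and at $w$, and using strong convexity, gives
$$
\|w\|_{I+L}\le R,\qquad F(w)\le R^2/2 .
$$
As $F$ is nonnegative and $\kappa$-smooth, $\|\nabla F(w)\|^2\le2\kappa F(w)\le\kappa R^2$.

Let $L'$ and $w'$ correspond to a second graph, and put $\Delta=w'-w$. The equations $\nabla F(w)=-Lw$ and $\nabla F(w')=-L'w'$, together with strong convexity, give
$$
\|\Delta\|_{I+L'}^2\le\Delta^\top(L-L')w.\tag{15}
$$

Let $\varepsilon=\varepsilon_k$. First cap $A$ at $T=N^3\kappa/\varepsilon^2$. Then $L-L'\succeq0$, so the right side of (15) is at most $w'^\top(L-L')w$. By (11), the solution moves by at most $\varepsilon R$.

Next apply Lemma 11, with $c_e=0$, to the capped graph. In this step $\pm(L-L')\preceq3\varepsilon(I+L)$. By (15), the solution moves by at most $3\varepsilon R/(1-3\varepsilon)\le4\varepsilon R$. So the solutions of the graphs in $\mathcal S_k$ form a $5\varepsilon_kR$-net, and (9) bounds its size.

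Dudley's entropy bound and the first inequality in (9) now give
$$
\mathbb E\sup_A\xi^\top\widehat w(A)\le C\nu R\sum_{k\ge6}2^{-k}\sqrt{N\min\{4^k,N\}(\Lambda+k)}\le C\nu R\sqrt{N\Lambda}\,\log N.
$$
Indeed, there are $O(\log N)$ terms with $4^k\le N$, each of size $O(\sqrt{N\Lambda})$, and the remaining terms decay geometrically. The proof of Theorem 3 below uses nothing about the solutions except their width, so it applies unchanged.

For the last claim, the second-moment bound implies
$$
|\mathcal E(w)-\mathcal E(w')|\le\rho\sigma\|w-w'\|/\sqrt N.\tag{16}
$$
Restricting to $\mathcal S_k$ thus costs at most $5\cdot2^{-k}\rho\sigma Y/\sqrt h$. By Hoeffding's inequality and (9), selecting within $\mathcal S_k$ costs at most $C2^k\sqrt{\Lambda/m}$. For $m\ge\Lambda$, choose $k\ge6$ with $2^k$ of order $(m/\Lambda)^{1/4}$. For $m<\Lambda$, the claim is trivial. ∎

*Proof of Proposition 1.* Let $w$ be the local minimizer, and let $d_{ij}$ be its pairwise distances. For $t\ge0$, define the convex set
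$$
\mathcal K_t=\{v:\ \|v^{(i)}-v^{(j)}\|^2\le d_{ij}^2+t\ \text{ for all }i<j\}.
$$
On $\mathcal K_0$ the penalty is no larger than at $w$. So $w$ is a local minimizer of $F$ on $\mathcal K_0$, and by strong convexity it is the unique global one.

For $t>0$, let $w_t$ minimize $F$ on $\mathcal K_t$. Slater's condition holds at $v=0$, so the constraints have nonnegative Lagrange multipliers $A_{ij}/2$. This means that $w_t=\widehat w(A)$. Since $F(w_t)\le F(w)$, the points $w_t$ are bounded. Every limit point as $t\downarrow0$ lies in $\mathcal K_0$ and has value at most $F(w)$, so it equals $w$. ∎

## C Test Error: Upper and Lower Bounds

### C.1 Upper bounds

*Proof of Theorem 3.* Let $(x_{ia},y_{ia})$ be the validation samples, and let $s_{ia}$ be independent random signs. We use symmetrization and the contraction principle (Ledoux and Talagrand, 1991). The latter states that $\mathbb E\sup_t\sum_as_a\varphi_a(t_a)\le\rho\,\mathbb E\sup_t\sum_as_at_a$ for $\rho$-Lipschitz maps $\varphi_a$ and any bounded set of vectors $t$. Together they bound the left side of (5) by
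$$
\frac{2\rho}{Nm}\,\mathbb E\sup_{A\in\mathcal A_h}\xi^\top\widehat w(A),\qquad\xi^{(i)}=\sum_{a=1}^ms_{ia}x_{ia}.\tag{17}
$$
By independence and Assumption 1, $\xi$ is $\sigma\sqrt m$-subgaussian. Theorem 2 gives (5).

For each fixed $A\in\mathcal A_h$, we have $\mathbb E\,\widehat{\mathcal E}(\widehat w(\widehat A))\le\mathbb E\,\widehat{\mathcal E}(\widehat w(A))+\eta=\mathcal E(\widehat w(A))+\eta$. Adding (5) gives (6). ∎

*Proof of Corollary 4.* Let $\widehat w_-(A)$ be the solution without the held-out samples. Fix a deterministic graph $A$, condition on the retained samples, and suppose $\mathcal B$ holds. Then $Y\le1$ and $\|\widehat w_-(A)\|^2\le N/h$. Theorem 3 gives
$$
\mathbb E\,\mathcal E(\widetilde w)\le\mathcal E(\widehat w_-(A))+C\rho\sigma\sqrt{\Lambda/(hm)}+1/n .
$$

Let $V$ be the block-diagonal matrix of held-out features, and let $r$ be the vector of held-out residuals of $\widehat w_-(A)$. Put $\Delta=\widehat w(A)-\widehat w_-(A)$. The Hessian $H$ of the full sample satisfies $H\Delta=Vr/n$ and $H\succeq VV^\top/n$. Hence
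$$
h\|\Delta\|^2\le\|\Delta\|_H^2\le\|r\|^2/n .
$$
Since $\mathbb E\|r\|^2\le2mN(1+\sigma^2/h)$, inequality (16) shows that replacing $\widehat w_-(A)$ by $\widehat w(A)$ costs at most $C'\sqrt{m/n}$ in expectation.

Now average over the retained samples. Bounding norms by traces gives $\mathbb E\kappa\le(\lambda+Np\sigma^2)/h$, so Jensen's inequality gives $\mathbb E[\Lambda\mathbf 1_{\mathcal B}]\le C'\Lambda_p$. The event $\mathcal B^c$ costs at most $\mathbb P(\mathcal B^c)\sup\ell$, whichever minimizer of (1) is used there. The choice of $m$ completes the proof. ∎

### C.2 Lower bounds

Part 1 embeds the sparse construction used for convex aggregation (Tsybakov, 2003) into a bipartite graph.

*Proof of Theorem 5, part 1.* Set
$$
s=\big\lceil2\sqrt{m/\log N}\,\big\rceil,\qquad q=\lfloor N/(2s)\rfloor,\qquad p=qs .
$$
For large $N$, we have $p\ge N/4$ and $q\ge\max\{N^{1/4},(2e)^4\}$. Designate $p$ nodes as sources and $p$ others as targets.

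Let $\lambda=0$. At every node, the training features are two copies of the cube $\{-1,1\}^p$. Source $k$ labels $x$ by $x_k$. Every other node labels one copy $+1$ and the other $-1$. Then $B=I$ and $Y=1$. The vector $b^{(i)}$ equals $e_k$ at source $k$ and vanishes elsewhere.

**A family of graphs.** Consider the $p\times p$ matrices $P$ made of $s^2$ blocks, each equal to $1/s$ times a $q\times q$ permutation matrix. They are doubly stochastic and have $\|P\|_F^2=p/s$. Their number is $(q!)^{s^2}\ge(q/e)^{ps}$.

Each is specified by $ps$ symbols from an alphabet of size $q$, one for each row and block column. At most $2^{ps}q^{ps/2}$ matrices differ from a given one in no more than half of these symbols. Greedy selection therefore gives a family $\mathcal P$ with
$$
\log|\mathcal P|\ge\frac{ps}4\log q\ge\frac{ps}{16}\log N,\qquad\|P-P'\|_F^2\ge\frac ps\quad(P\ne P').
$$

Let $A_P$ join target $i$ to source $k$ with weight $P_{ik}$. Collect the fitted source and target models as the rows of $U$ and $W$. The normal equations are $2U-P^\top W=I$ and $2W=PU$, so
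$$
W=W_P=(4I-PP^\top)^{-1}P .
$$
This matrix is entrywise nonnegative, has row sums $1/3$, and satisfies $\|W_P\|_F^2\le p/(9s)$.

The function $f(t)=t/(4-t^2)$ maps the symmetric dilation $\left(\begin{smallmatrix}0&P\\P^\top&0\end{smallmatrix}\right)$ to the dilation of $W_P$. For symmetric matrices $S,S'$ with eigenpairs $(\theta_a,u_a)$ and $(\theta'_b,u'_b)$,
$$
\|f(S)-f(S')\|_F^2=\sum_{a,b}\big(f(\theta_a)-f(\theta'_b)\big)^2(u_a^\top u'_b)^2 .
$$
As $f'\ge1/4$ on $[-1,1]$, we obtain $\|W_P-W_{P'}\|_F^2\ge p/(16s)$ for distinct members of $\mathcal P$.

**Test distributions.** At target $i$, let $x$ be uniform on the cube, and let $y\in\{-1,1\}$ have conditional mean $(W_Px)_i$. At all other nodes, let $x=0$ and let $y$ be uniform. Assumption 1 holds with $\sigma=1$, and $\widehat w(A_P)$ is the regression function at every node. A learner with clipped predictions $g_i$ thus has regret at least
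$$
\frac1N\sum_{\text{targets }i}\mathbb E\big(g_i(x)-(W_Px)_i\big)^2 .
$$

Choose $P$ uniformly from $\mathcal P$. A sign with mean $t$ has Kullback–Leibler divergence at most $t^2$ from a uniform sign. The mutual information between $P$ and the validation data is therefore at most
$$
\frac{mp}{9s}\le\frac49\log|\mathcal P|.
$$
By Fano's inequality, for large $N$, the member of $\mathcal P$ nearest to the learner's predictions is wrong with probability at least $1/2$. In that case the total squared error is at least $p/(64s)$. The average regret is hence at least $p/(128Ns)\ge1/(512s)$, as claimed. ∎

*Proof of Theorem 5, part 2.* Join nodes that have the same mean by edges of weight $T$. As $T\to\infty$, GTVMin converges to pooled ridge regression within each group. With probability tending to one, the group of a given node has at least $N/(2p)\gg p$ members.

The signed observations $z=yx$ of that group are $\mathcal N(\mu,I)$. Their sample mean and second moment are therefore within $o(1)$ of $\mu$ and $I+\mu\mu^\top$, in norm and in probability. So the pooled solution approaches $(2I+\mu\mu^\top)^{-1}\mu=\mu/3$. This model has squared error $(2/3)^2+(1/3)^2=5/9$ and classification error $\Phi(-1)$. Clipping can only reduce the squared error. Both losses are bounded, so the claims about GTVMin follow on taking $T$ large enough.

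For the lower bound, fix a node. The data of the other nodes are independent of its mean, its samples and its test point. Let $Q$ be the joint law of its $n$ signed samples and its signed test point, averaged over the mean. Let $Q_0$ be the corresponding law with mean zero. For independent copies $\mu,\mu'$ of the mean,
$$
\chi^2(Q\,\|\,Q_0)=\mathbb E\,e^{(n+1)\mu^\top\mu'}-1=\frac{e^{n+1}-1}p\longrightarrow0 .
$$
Under $Q_0$, the test label is independent of the test features and of all training data. So $\mathbb E[y\,g(x)]=o(1)$, uniformly over learned functions $g$ with values in $[-1,1]$. Both lower bounds follow. ∎

## D Computation

*Proof of Proposition 8.* Normalize as in Appendix A. Then $I\preceq B^{(j)}\preceq\kappa I$ and $\|b^{(j)}\|\le\sqrt{\kappa/h}$. Put $G_j=I-B^{(j)}/\kappa$, so that $\|G_j\|\le1-1/\kappa$.

The matrix $P=\kappa(\kappa I+L_A)^{-1}$ is symmetric and stochastic. The normal equations read
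$$
\widehat w^{(i)}=\sum_jP_{ij}\big(b^{(j)}/\kappa+G_j\widehat w^{(j)}\big).
$$
Iterating shows that $\widehat w^{(i)}(A)\in\sum_{r\ge0}\mathcal C_r$ for all $A$ and $i$, where
$$
\mathcal C_r=\operatorname{conv}\big\{G_{j_1}\cdots G_{j_r}b^{(j_{r+1})}/\kappa:\ 1\le j_1,\dots,j_{r+1}\le N\big\}.
$$
The set $\mathcal C_r$ has at most $N^{r+1}$ generators, each of norm at most $a_r=(1-1/\kappa)^r/\sqrt{\kappa h}$.

Take $\mathcal C=\sum_{r<D}\mathcal C_r$. Every $\widehat w^{(i)}(A)$ lies within $\sum_{r\ge D}a_r\le\sqrt{\kappa/h}\,e^{-D/\kappa}$ of $\mathcal C$. For a $\nu$-subgaussian $\xi$, the maximal inequality and Jensen's inequality give
$$
\mathbb E\sup_{v\in\mathcal C}\xi^\top v\le\nu\sum_{r\ge0}a_r\sqrt{2(r+1)\log N}\le\nu\kappa\sqrt{\frac{2\log N}h}.
$$
Now apply the argument of (17) at node $i$ alone, with $\nu=\sigma\sqrt m$, and use that $\mathcal E_i$ is $\rho\sigma$-Lipschitz. ∎

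The reduction below combines Gaussian cloning (Brennan et al., 2018) with the planting of additional, exchangeable copies of a hidden structure (Kothari et al., 2023).

*Proof of Proposition 9.* Pool the nodes with equal means, as in Theorem 5, part 2. Each group has many more than $p$ samples. The limiting loss is at most $5/9$ at nodes with nonzero mean, and it is $1$ at the others. Corollary 4 gives the first claim provided $n\gg\Lambda_p$. This holds because $n\gg\log N$ and $p=o(nN)$.

**The test.** Given $Z$, draw an independent standard Gaussian matrix $G'$, and put $Z^\pm=(Z\pm G')/\sqrt2$. Under $H_0$, these are independent standard Gaussian matrices. Under $H_1$, given $(u,S)$, they are independent with mean $\sqrt n\,u\mathbf 1_S^\top$ and unit variances.

Draw $u_2,\dots,u_J$ from the sphere. Independently with probability $(J-1)/(2J)$, replace column $i$ of $Z^+$ by a fresh $\mathcal N(\sqrt n\,u_j,I)$ vector, where $j$ is uniform on $\{2,\dots,J\}$. Call the resulting column $\zeta_i$.

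Give node $i$ the signed samples $\zeta_i/\sqrt n+g_a-\bar g$ for $a\le n$, where the $g_a$ are fresh standard Gaussian vectors with average $\bar g$. Attach independent uniform labels. Under $H_1$, a node has mean $u_1:=u$ with probability $\frac1{J+1}\cdot\frac{J+1}{2J}=\frac1{2J}$. The data therefore follow exactly the model of the proposition.

Run the learner, and normalize its models to unit vectors $v_i$, keeping zero models at zero. Reject $H_0$ if
$$
\max_i v_i^\top Z_i^->\eta\sqrt n/8 .
$$
Under $H_0$, the matrix $Z^-$ is independent of the $v_i$. The level is thus at most $Ne^{-\eta^2n/128}=o(1)$.

**The power.** Under $H_1$, put $t_i=v_i^\top\mu^{(i)}\le1$. The loss at node $i$ is at least $1-2\,\mathbb E\operatorname{clip}\big(\|w^{(i)}\|(t_i+g)\big)$, where $g\sim\mathcal N(0,1)$. This expectation is nonpositive for $t_i\le0$. For $t_i>0$ it is at most twice the total variation distance between $\mathcal N(t_i,1)$ and $\mathcal N(0,1)$, hence at most $t_i$.

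The assumed guarantee thus gives $N^{-1}\sum_i\mathbb E(t_i)_+\ge\eta/2$. So the expected number of nodes with $t_i\ge\eta/4$ is at least $\eta N/4$.

Let $N_1$ count those among them with mean $u_1$. The $J$ groups are exchangeable, so $\mathbb EN_1\ge\eta N/(4J)$. Also, $N_1$ is at most a $\operatorname{Bin}(N,1/(2J))$ variable, so $\mathbb EN_1^2\le N^2/(2J^2)$ once $N\ge2J$. By Cauchy–Schwarz,
$$
\mathbb P(N_1>0)\ge\eta^2/8 .
$$
Condition on everything except the noise in $Z^-$, and suppose $N_1>0$. For a node counted by $N_1$, the statistic $v_i^\top Z_i^-$ is Gaussian with unit variance and mean at least $\eta\sqrt n/4$. The test then rejects with probability $1-o(1)$. ∎
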